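# Conservative Sign Patterns for Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The variances computed by loopy belief propagation (LBP) in a Gaussian graphical model depend only on the magnitudes of the partial correlations, while the true variances also depend on their signs. With all signs positive, LBP is known to be overconfident at every node. This paper asks whether an opposite sign pattern exists. We show that on any graph, and for any magnitudes for which LBP is well-posed, the valid sign pattern of least entropy makes the LBP variances upper bounds at all nodes simultaneously. No smaller bounds can be met in this way on every finite cover of the graph. In walk-summable models a local minimum of the entropy is enough, and finding a pattern that meets the bounds is PLS-complete. When the computation tree is valid with margin $\delta$, they can be met within a factor $1+\epsilon$ in time polynomial in the input size, $1/\epsilon$ and $1/\delta$.

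## 1 Introduction

A Gaussian graphical model describes jointly normal variables through the partial correlations on the edges of a graph. Loopy belief propagation (LBP) estimates the means and variances of such a model by passing messages along the edges. When it converges the means are right, but the variances in general are not [1, 2, 3]. Since variances serve as error bars, the direction of this error matters.

Johnson, Malioutov and Willsky [1] traced the error to missing walks. In a walk-summable model, a true variance is a sum over all walks that return to a node, and LBP keeps only those that backtrack. If all partial correlations are positive, so are the missing terms, and LBP is overconfident at every node. Now, a backtracking walk uses each edge an even number of times, so the LBP variances do not change when signs are reversed. This raises a question that, to our knowledge, has not been considered. *Given the magnitudes, can the signs always be chosen so that LBP is conservative at every node?*

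The obvious guesses fail. Making every sign negative changes no variance on a bipartite graph. Making every cycle negative is impossible once two cycles share an edge. Averaging over random signs keeps the walks that use each edge an even number of times, which include all backtracking walks, so on average LBP is still overconfident.

We show that the answer is yes whenever LBP is well-posed. We first compare each edge with the walks that detour around it. If the detours reinforce every edge of a valid model, the LBP variances converge and are lower bounds. This extends the result of [1] to some models that are neither attractive nor walk-summable. If the detours oppose every edge and the model is walk-summable, the LBP variances are upper bounds. This local test fails beyond walk-summability, but we prove that the valid sign pattern of least entropy still works. This gives the LBP variances an exact meaning as the best bounds that signs can achieve on all finite covers. Finally, we give an approximation scheme for models whose computation trees are valid with a margin, and show that the exact problem is PLS-complete for walk-summable models.

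The closest earlier results concern eigenvalues of signed graphs. Marcus, Spielman and Srivastava [4] proved that some signing has largest eigenvalue at most the spectral radius $\varrho_\infty$ of the computation tree. In our setting this gives a valid model with variances at most $1/(1-\varrho_\infty)$. We replace this bound, which is the same for all nodes and is infinite at the threshold, by the optimal bound at each node. Jadbabaie, Saberi and Sra [5] found signings in randomized polynomial time by recursively deleting and reinserting nodes, and Xu [6] gave a deterministic version. Beiruty [7] obtained signings by maximizing a determinant score over partial signings. These signing theorems bound eigenvalues in terms of the maximum degree. Their basic step, adding a node with signs no worse than random and reading variances as ratios of determinants, is used in Section 4. The recursion in Section 5.1 follows [5, 6], with thresholds supplied by LBP.

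## 2 Preliminaries

Let $\mathcal G=(V,\mathcal E)$ be a simple graph with $N$ nodes, and let $N(i)$ be the set of neighbors of $i$. We consider normalized models

$$p(x)\propto\exp\{-\tfrac12x'Jx+h'x\},\qquad J=I-R,\tag{1}$$

where $R=(r_{ij})$ is symmetric and $r_{ij}\neq0$ exactly when $\{i,j\}\in\mathcal E$. The model is *valid* if $J\succ0$, and then its covariance is $P=J^{-1}$. Its entropy is $-\frac12\log\det J$ plus a constant, and $\det J\le1$ by Hadamard's inequality. We write $J_S$ for the principal submatrix on $S\subseteq V$, with $\det J_\emptyset=1$.

Let $\bar R=(|r_{ij}|)$ be the matrix of *magnitudes*. A *signing* is any symmetric $R$ with these magnitudes, and the *attractive* signing is $\bar R$ itself. The model is *walk-summable* if the spectral radius satisfies $\varrho(\bar R)<1$. In that case every signing is valid.

**LBP Variances.** Starting from $g^{(0)}=0$, the variance part of LBP computes

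$$g^{(n)}_{j\to i}=\Big(1-\sum_{k\in N(j)\setminus i}r_{jk}^2\,g^{(n-1)}_{k\to j}\Big)^{-1},\qquad v^{(n)}_j=\Big(1-\sum_{k\in N(j)}r_{jk}^2\,g^{(n-1)}_{k\to j}\Big)^{-1}.\tag{2}$$

LBP is *well-posed* if all the expressions in parentheses are positive for all $n$. This depends only on the magnitudes. The iterates are then nondecreasing, and we denote their limits, possibly infinite, by $g_{j\to i}$ and $v_j$. We call a signing *conservative* if it is valid and $P_{ii}\le v_i$ for all $i$.

We use the following facts from [1, 2]. Let $T_n$ be the computation tree with $n$ levels rooted at $j$, whose nodes are the paths from $j$ of length less than $n$ that never immediately reverse a step. Let $R_n$ be its matrix of partial correlations.

- The recursion (2) is Gaussian elimination on $T_n$, and $v_j^{(n)}$ is the variance at the root. LBP is well-posed if and only if all computation trees are valid, that is, $\varrho(R_n)<1$ for all of them. Signs on a tree affect neither validity nor variances.
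- Let $\varrho_\infty$ be the supremum of $\varrho(R_n)$ over all roots and all $n$. Then $\varrho_\infty\le\varrho(\bar R)$. If $\varrho_\infty<1$, LBP is well-posed and $v_j\le1/(1-\varrho_\infty)$.
- In a walk-summable model the LBP means converge. With the weight of a walk defined as the product of its edge weights, $P_{jj}$ is the total weight of the closed walks at $j$. The LBP variance $v_j$ is the total weight of the *backtracking* ones, which are those that remain closed in the computation tree.

## 3 Reinforced and Opposed Edges

In this section the signs are given, and we look for a test that decides the direction of the LBP error. Fix a valid model and an edge $\{i,j\}$, and put $U=V\setminus\{i,j\}$. The *detour sum* of the edge is

$$\kappa_{ij}=R_{i,U}\,J_U^{-1}R_{U,j}.\tag{3}$$

In a walk-summable model this is the total weight of the walks from $i$ to $j$ of length at least two whose interior nodes lie in $U$. We say that the edge is *reinforced* if $r_{ij}\kappa_{ij}\ge0$ and *opposed* if $r_{ij}\kappa_{ij}\le0$. In an attractive model every edge is reinforced.

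Eliminating $U$ leaves a $2\times2$ information matrix on $\{i,j\}$ with off-diagonal entry $-(r_{ij}+\kappa_{ij})$. Let $\Delta_{ij}>0$ be its determinant, so that $\det J=\Delta_{ij}\det J_U$. Neither $\kappa_{ij}$ nor the diagonal of this matrix depends on $r_{ij}$. Hence reversing the sign of the edge gives a matrix $J^{\rm flip}$ with

$$\det J^{\rm flip}-\det J=4\,r_{ij}\kappa_{ij}\det J_U .\tag{4}$$

Thus an edge is opposed exactly when reversing it does not increase the determinant.

The same matrix gives $P_{ij}=(r_{ij}+\kappa_{ij})/\Delta_{ij}$ and $P_{ii}P_{jj}-P_{ij}^2=1/\Delta_{ij}$. With $u_{ij}=r_{ij}P_{ij}$, these two equations and the diagonal of $JP=I$ yield

$$u_{ij}(1+u_{ij})-r_{ij}^2P_{ii}P_{jj}=\frac{r_{ij}\kappa_{ij}}{\Delta_{ij}},\qquad P_{jj}=1+\sum_{k\in N(j)}u_{jk}.\tag{5}$$

If the detour sums are set to zero, (5) becomes a form of the LBP fixed-point equations that goes back to Aomoto [8]; see [9]. So the true variances solve the LBP equations up to a source term on each edge, and we can compare the two when all these terms have one sign.[^1]

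**Proposition 1 (Direction of the LBP error)** *Consider a valid model. (i) If every edge is reinforced, then LBP is well-posed and $v_i\le P_{ii}$ for all $i$. (ii) If every edge is opposed and the model is walk-summable, then $v_i\ge P_{ii}$ for all $i$.*

*Proof.* Let $f_{ij}>0$ solve $f_{ij}(1+f_{ij})=r_{ij}^2P_{ii}P_{jj}$. By (5), an opposed edge has $u_{ij}\le f_{ij}$. A reinforced edge has $u_{ij}=r_{ij}(r_{ij}+\kappa_{ij})/\Delta_{ij}>0$, and then (5) gives $u_{ij}\ge f_{ij}$. Define

$$p_{j\to i}=\frac{P_{jj}}{1+f_{ij}},\qquad e_j=\frac1{P_{jj}}\sum_{k\in N(j)}(u_{jk}-f_{jk}).$$

Then $e_j\ge0$ in case (i) and $e_j\le0$ in case (ii). Since $r_{jk}^2p_{k\to j}=f_{jk}/P_{jj}$, the second equation in (5) gives

$$1-\sum_{k\in N(j)\setminus i}r_{jk}^2p_{k\to j}=\frac1{p_{j\to i}}+e_j,\qquad 1-\sum_{k\in N(j)}r_{jk}^2p_{k\to j}=\frac1{P_{jj}}+e_j.\tag{6}$$

(i) Suppose $g^{(n-1)}\le p$, as holds for $n=1$. By (6), the two expressions in parentheses in (2) are at least $1/p_{j\to i}$ and $1/P_{jj}$. So they are positive, $g^{(n)}\le p$, and $v_j^{(n)}\le P_{jj}$. The claim follows by induction.

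(ii) The limit $g$ is finite and is a fixed point of (2). Put $d_{j\to i}=r_{ij}^2(p_{j\to i}-g_{j\to i})$. By (6),

$$\frac1{g_{j\to i}}-\frac1{p_{j\to i}}=e_j+\sum_{k\in N(j)\setminus i}d_{k\to j}.$$

Multiplying by $r_{ij}^2p_{j\to i}g_{j\to i}$ and using $e_j\le0$, we get

$$d_{j\to i}\le\big(|r_{ij}|\,p_{j\to i}\big)\big(|r_{ij}|\,g_{j\to i}\big)\sum_{k\in N(j)\setminus i}d_{k\to j}.\tag{7}$$

The first factor is at most $\sqrt{P_{jj}/P_{ii}}$, because its square equals $\frac{f_{ij}}{1+f_{ij}}\cdot\frac{P_{jj}}{P_{ii}}$.

To control the second factor, run LBP on the attractive signing with $h=(1,\dots,1)$. Its mean messages start at zero and obey

$$\eta^{(n)}_{j\to i}=|r_{ij}|\,g^{(n)}_{j\to i}\Big(1+\sum_{k\in N(j)\setminus i}\eta^{(n-1)}_{k\to j}\Big).$$

They are nonnegative and nondecreasing. They are bounded, because the LBP means $v_j^{(n)}\big(1+\sum_{k\in N(j)}\eta^{(n-1)}_{k\to j}\big)$ converge and $v_j^{(n)}\ge1$. Their limits are therefore finite and satisfy

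$$\eta_{j\to i}>|r_{ij}|\,g_{j\to i}\sum_{k\in N(j)\setminus i}\eta_{k\to j}\ \ge\ 0 .$$

Let $\theta$ be the maximum of $\sqrt{P_{ii}}\,d_{j\to i}/\eta_{j\to i}$ over all directed edges. If $\theta>0$, then (7) gives, on every directed edge,

$$\sqrt{P_{ii}}\,d_{j\to i}\le\theta\,|r_{ij}|\,g_{j\to i}\sum_{k\in N(j)\setminus i}\eta_{k\to j}<\theta\,\eta_{j\to i}.$$

This contradicts the definition of $\theta$. Hence $p\le g$, and (6) gives $1/P_{jj}\ge1-\sum_{k}r_{jk}^2g_{k\to j}=1/v_j$. $\diamond$

This answers our question for walk-summable magnitudes. Start from any signing, and keep reversing single edges as long as the determinant increases. By (4), the process ends with every edge opposed, and so with a conservative signing. The next example shows that part (i) reaches beyond walk-summability, and that part (ii) does not.

*Example 1.* Take $N\ge10$, and let $R$ act on sequences with $x_{k+N}=-x_k$ by

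$$(Rx)_k=\rho\,(x_{k-2}+x_{k-1}+x_{k+1}+x_{k+2}).$$

This is a model on a 4-regular ring with three negative edges. It has $\varrho(\bar R)=4\rho$ and $\varrho_\infty=2\sqrt3\,\rho$. The eigenvalues of $R$ are $\lambda(\omega)=2\rho(\cos\omega+\cos2\omega)$, where $\omega$ runs over the odd multiples of $\pi/N$ in $(-\pi,\pi]$. The model is valid for $0<\rho<\rho^*=1/(2\cos\frac\pi N+2\cos\frac{2\pi}N)$. Put

$$c_l=\frac1N\sum_\omega\frac{\cos l\omega}{1-\lambda(\omega)}.$$

Every variance equals $c_0$, and an edge of span $l\in\{1,2\}$ has $u_{ij}=\rho c_l$. By (5), $r_{ij}\kappa_{ij}$ has the sign of $s_l=c_l-\rho(c_0^2-c_l^2)$.

At $\rho=\frac14$ we have $1-\lambda(\omega)=\frac12(1-\cos\omega)(3+2\cos\omega)$. As $N\to\infty$, it follows that $c_0\to\infty$, $c_0-c_1\to2/\sqrt5$ and $c_0-c_2\to2-2/\sqrt5$. Both finite limits are less than 2, so $s_1,s_2>0$ for large $N$. By continuity, all edges remain reinforced for slightly larger $\rho$, where $\varrho(\bar R)>1$.

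Now fix $N$ and let $\rho$ increase to $\rho^*$. Then $c_0\to\infty$ and $c_l/c_0\to\cos(l\pi/N)$, so $s_l\to-\infty$ and every edge becomes opposed. The LBP variances stay bounded, since $2\sqrt3\,\rho^*<1$, and the signing is not conservative. As $4\rho^*\to1$ for $N\to\infty$, the condition $\varrho(\bar R)<1$ in (ii) cannot be relaxed to $\varrho(\bar R)<c$ for any $c>1$.

## 4 The Signing of Least Entropy

Beyond walk-summability, a local maximum of the determinant need not be conservative, and some signings are not even valid. We now show that the global maximum over valid signings is always conservative.

For $S\subseteq V$, let $Z(S)$ be the sum, over all matchings in the subgraph induced by $S$, of the product of $-r_{ij}^2$ over the edges of the matching. This is a value of the matching polynomial [11]. We have $Z(\emptyset)=1$, and for $i\in S$,

$$Z(S)=Z(S\setminus i)-\sum_{k\in N(i)\cap S}r_{ik}^2\,Z(S\setminus\{i,k\}).\tag{8}$$

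The ratio $Z(S\setminus i)/Z(S)$ is the variance at the root of the tree of self-avoiding walks from $i$ in $S$ [12], which is a subtree of the computation tree. We need only the following consequence. If LBP is well-posed, then $Z(S)>0$ for all $S$, and

$$\frac{Z(S\setminus i)}{Z(S)}\le v_i^{(|S|)},\qquad\frac{Z(S\setminus i)}{Z(S)}\le g_{i\to j}^{(|S|)}\quad\text{for }j\in N(i)\setminus S.\tag{9}$$

To see this, induct on $|S|$. Dividing (8) by $Z(S\setminus i)$ and applying the second bound to $S\setminus i$ gives

$$\frac{Z(S)}{Z(S\setminus i)}\ge1-\sum_{k\in N(i)\cap S}r_{ik}^2\,g^{(|S|-1)}_{k\to i}.$$

By (2), the right side is at least $1/v_i^{(|S|)}>0$, and at least $1/g_{i\to j}^{(|S|)}$ when $j\in N(i)\setminus S$.

**Adding a Node.** Suppose $S\setminus i$ carries a valid signing with covariance $Q=J_{S\setminus i}^{-1}$. Sign the edges from $i$ into $S\setminus i$ one at a time, choosing each $r_{ik}$ so that $r_{ik}\sum_l r_{il}Q_{kl}\le0$, where $l$ runs over the neighbors already treated. The cross terms in the Schur complement then have a favorable sign, so

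$$\det J_S\ \ge\ \det J_{S\setminus i}\,\Big(1-\sum_{k\in N(i)\cap S}r_{ik}^2\,Q_{kk}\Big).\tag{10}$$

If the right side is positive, the extended signing is valid. Comparing (10) with (8) leads to our main result.

**Proposition 2 (The signing of least entropy is conservative)** *Suppose LBP is well-posed for the magnitudes $\bar R$. Then a valid signing exists, and every valid signing that maximizes $\det J$ among the valid signings satisfies*

$$P_{ii}\le v_i^{(N)}\le v_i\qquad\text{for all }i\in V.$$

*The second inequality is strict if $\mathcal G$ is connected and has a cycle. More generally, such a signing satisfies*

$$\det P_A\le\frac{Z(V\setminus A)}{Z(V)}\qquad\text{for all }A\subseteq V.\tag{11}$$

*Proof.* Let $M(S)$ be the largest determinant of a valid signing of the subgraph induced by $S$, with $M(\emptyset)=1$. We show by induction on $|S|$ that $S$ has a valid signing and that

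$$\frac{M(S)}{Z(S)}\ge\frac{M(S\setminus i)}{Z(S\setminus i)}\qquad\text{for all }i\in S.\tag{12}$$

Fix $i\in S$ and put $\mu=M(S\setminus i)/Z(S\setminus i)>0$. Take a valid signing of $S\setminus i$ with determinant $M(S\setminus i)$ and covariance $Q$. Its restriction to $S\setminus\{i,k\}$ is valid. By the cofactor formula and the induction hypothesis,

$$M(S\setminus i)\,Q_{kk}=\det J_{S\setminus\{i,k\}}\le M(S\setminus\{i,k\})\le\mu\,Z(S\setminus\{i,k\}).$$

Now add node $i$. By (10) and (8),

$$\det J_S\ge\mu\Big(Z(S\setminus i)-\sum_{k\in N(i)\cap S}r_{ik}^2Z(S\setminus\{i,k\})\Big)=\mu\,Z(S)>0 .$$

So the extended signing is valid and (12) holds.

Let $J$ be any valid signing with $\det J=M(V)$. By Jacobi's identity for complementary minors, and (12) applied once for each node of $A$,

$$\det P_A=\frac{\det J_{V\setminus A}}{M(V)}\le\frac{M(V\setminus A)}{M(V)}\le\frac{Z(V\setminus A)}{Z(V)} .$$

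Taking $A=\{i\}$ and using (9) gives $P_{ii}\le v_i^{(N)}$. Finally, if $\mathcal G$ is connected and has a cycle, every level of the computation tree is nonempty. Each level adds closed walks of positive weight at the root, so $v_i^{(n)}$ is strictly increasing in $n$. $\diamond$

By (11), one signing bounds the joint entropy of every set of variables. For an edge $A=\{i,j\}$, (9) shows that $\det P_A\le v_i\,g_{j\to i}$. When the limits are finite, this is the determinant of the LBP covariance on that edge. So LBP is conservative about the edge entropies as well.

*Example 2.* On a 4-cycle with all magnitudes equal to $\rho<\frac12$, the determinant is maximized by making one edge negative. The true variance of that model, the bound (11), the LBP variance and the true variance of the attractive model are, in increasing order,

$$\frac1{1-2\rho^2},\qquad\frac{1-2\rho^2}{1-4\rho^2+2\rho^4},\qquad\frac1{\sqrt{1-4\rho^2}},\qquad\frac{1-2\rho^2}{1-4\rho^2}.$$

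For $\rho=.49$ these are about $1.92$, $3.36$, $5.03$ and $13.13$.

The example shows that one particular graph may allow variances well below those of LBP. However, LBP cannot tell a graph from its covers. A *finite cover* is a finite graph with a map onto $\mathcal G$ that is a bijection on the neighborhood of each node. It inherits the magnitudes of $\mathcal G$ and has the same computation trees. We call the preimages of a node its *replicas*. Over all covers, the bound of Proposition 2 is exact.

**Proposition 3 (LBP variances are the optimal bounds)** *For any magnitudes and any $b\in\mathbb R^V$, the following are equivalent. (i) LBP is well-posed and $v_i\le b_i$ for all $i$. (ii) Every finite cover of $\mathcal G$ has a valid signing in which every replica of every node $i$ has variance at most $b_i$.*

*Proof.* If (i) holds, apply Proposition 2 to the cover, which has the same LBP variances. Suppose (ii) holds, and fix $n$. Since free groups are residually finite, $\mathcal G$ has a finite cover of girth greater than $2n$. Take the signing given by (ii). The nodes within distance $n-1$ of a replica of $i$ induce a signed copy of the tree $T_n$ rooted at $i$. This tree is valid, because its information matrix is a principal submatrix of a positive definite one. Its root variance $v_i^{(n)}$ is the conditional variance of the replica given all nodes outside the tree, so it is at most $b_i$. As $n$ and $i$ were arbitrary, (i) follows. $\diamond$

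Ruozzi and Tatikonda [13] showed that a model is walk-summable exactly when all its covers are valid. Proposition 3 describes the larger region in which the LBP variances converge, together with their limits, in similar terms.

*Example 3.* Let $\mathcal G$ be connected and $d$-regular with $d\ge3$, and let all magnitudes be $1/(2\sqrt{d-1})$, so that $\varrho_\infty=1$. Then $g^{(n)}=2n/(n+1)$ and $v_i=2(d-1)/(d-2)$, and LBP is well-posed. By Proposition 2, $\mathcal G$ has a signed adjacency matrix $B$ with $2\sqrt{d-1}\,I-B\succ0$ and

$$\big[(2\sqrt{d-1}\,I-B)^{-1}\big]_{ii}<\frac{\sqrt{d-1}}{d-2}\qquad\text{for all }i .$$

The eigenvalue bound is that of [4]. By Proposition 3, no smaller constant in the second statement works for all $d$-regular graphs.

## 5 Finding Conservative Signings

We now take the magnitudes to be rational and ask how hard it is to find the signs. We first give an algorithm that meets the LBP bounds approximately. We then show that meeting them exactly is as hard as general local search.

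### 5.1 Approximately conservative signings

The proof of Proposition 2 suggests a repair rule. If a node has too large a variance, remove it, repair its neighbors in the remaining graph, and add it back. We decide what is too large by running LBP with a little slack, so that every repair gains a fixed factor in a determinant.

**Proposition 4 (Approximation scheme)** *Let $\epsilon,\delta\in(0,1]$ be rational, and suppose that $\varrho(R_N)\le1-\delta$ for every computation tree with $N$ levels, as holds if $\varrho_\infty\le1-\delta$. A deterministic algorithm finds a valid signing with $P_{ii}\le(1+\epsilon)\,v_i^{(N)}$ for all $i$, in time polynomial in the input length, $1/\epsilon$ and $1/\delta$.*

*Proof.* Put $\tau=\epsilon\delta/8$ and $\gamma=1+\tau$. Define thresholds $t^{(n)}_{j\to i}$ and $t^{(n)}_j$ for $n\le N$ by the recursion (2), with $t^{(0)}=0$, except that each result is multiplied by $\gamma$ and then rounded up to a multiple of $\tau$.

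We first check that they are well defined. Let $\tilde g,\tilde v$ be the LBP iterates for the magnitudes $\gamma\bar R$. For $n\le N$ we have $R_n\preceq I\preceq(I-R_n)/\delta$, and so

$$I-\gamma R_n\succeq(1-\epsilon/8)(I-R_n)\succ0 .$$

Thus these iterates are defined for $n\le N$, and $\tilde v_j^{(n)}\le v_j^{(n)}/(1-\epsilon/8)$. Rounding a number that is at least 1 multiplies it by at most $\gamma$. By induction on $n$, all denominators in the threshold recursion are positive, $t^{(n)}_{j\to i}\le\gamma^2\tilde g^{(n)}_{j\to i}$, and

$$t_j^{(n)}\le\gamma^2\,\tilde v_j^{(n)}\le(1+\epsilon)\,v_j^{(n)}\le2/\delta.\tag{13}$$

The procedure INSERT$(S,j)$ is called when $j\in S$ and $S\setminus j$ carries a valid signing. With $n=|S|$, it does the following.

1. While some $k\in N(j)\cap S$ has variance greater than $t^{(n-1)}_{k\to j}$ in the current model on $S\setminus j$, erase the signs of the edges at $k$ and call INSERT$(S\setminus j,k)$.
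2. Add node $j$ by the rule that gives (10).

By (10) and the definition of the thresholds, step 2 produces a valid signing with

$$\det J_S\ge\frac\gamma t\,\det J_{S\setminus j},\tag{14}$$

where $t$ can be taken to be $t_j^{(n)}$, or $t^{(n)}_{j\to i}$ for any $i\in N(j)\setminus S$.

The algorithm first calls INSERT$(\{1,\dots,j\},j)$ for $j=1,\dots,N$. Then, while some $i$ has $P_{ii}>t_i^{(N)}$, it erases the signs at $i$ and calls INSERT$(V,i)$. If it stops, (13) gives the required bounds.

Call every use of INSERT other than the $N$ initial ones a *repair*. We claim that a repair INSERT$(S,j)$ terminates and multiplies $\det J_S$ by at least $\gamma^q$, where $q$ counts the repair itself and all repairs nested in it. We induct on $|S|$. The repair was triggered by a variance above a threshold $t$ that is allowed in (14). So, before it began, $\det J_S<\det J_{S\setminus j}/t$. By induction, each call in step 1 terminates and multiplies $\det J_{S\setminus j}$ by at least $\gamma$. This determinant never exceeds 1, so step 1 ends, having multiplied it by at least $\gamma^{q-1}$. Now (14) proves the claim.

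By the claim, (13) and (14), an initial call containing $q$ repairs multiplies the determinant of the current model by at least $\gamma^q\delta/2$. Hence, whenever an outermost call has just ended and $q$ repairs have been made in total, the current determinant is at least $(\delta/2)^N\gamma^q$. It is also at most 1, so

$$q=O\Big(\frac{N\log(2/\delta)}{\epsilon\delta}\Big).$$

Each test and each addition of a node requires one inversion of a signed principal submatrix of the input. The thresholds have polynomial bit length. The running time is therefore polynomial. $\diamond$

### 5.2 Exactly conservative signings

The class PLS consists of the problems of finding a local optimum when the objective and an improving move can be computed in polynomial time. Schäffer and Yannakakis [14] proved that *local max-cut* is PLS-complete. Its input is a set of nonnegative integers $c_{ij}=c_{ji}$ for distinct $i,j\in\{1,\dots,m\}$, and the task is to find $\sigma\in\{\pm1\}^m$ with

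$$\sigma_i\sum_{j\ne i}c_{ij}\sigma_j\le0\qquad\text{for all }i.\tag{15}$$

Section 3 found conservative signings by local search. Conversely, the inequality $P_{xx}\le v_x$ at a node $x$ of degree two can encode a condition of the form (15).

**Proposition 5 (The exact problem is PLS-complete)** *Finding a conservative signing of walk-summable rational magnitudes is equivalent to local max-cut under polynomial-time reductions. It remains PLS-hard for bipartite graphs with $\varrho(\bar R)\le\frac12$, even if we only require $P_{ii}\le(1+\epsilon)v_i$ for a rational $\epsilon>0$ given in binary.*

*Proof.* Maximizing $\det J$ locally under single sign changes is a problem in PLS. For walk-summable magnitudes, each of its solutions is conservative by (4) and Proposition 1(ii). This gives one reduction.

For the other, take an instance of local max-cut with $m\ge2$, and an integer $K\ge2$ of polynomial bit length with $K^2>\max c_{ij}$. Build a graph from terminals $1,\dots,m$ and two hubs $o,o'$ by adding the following paths, each with its own interior nodes:

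- for each $i$, a path of length two from $o$ to $i$, with middle node $a_i$;
- for each $i$, a path of length two from $o'$ to $i$;
- for each pair $i<j$, a direct path of length four from $i$ to $j$, with middle node $z_{ij}$.

Give weight $K$ to one edge of each path from $o'$, weight $K^2-c_{ij}$ to one edge of the direct path from $i$ to $j$, and weight 1 to all other edges. Let $W$ be the largest total weight at a node. The magnitudes are the weights multiplied by $\xi=1/(2W^9)$. Then $\varrho(\bar R)\le\xi W\le\frac12$, and so $v_x\le2$ at every node $x$. Set $\epsilon=\xi^8/4$.

Every cycle passes through at least two terminals. Between consecutive terminals it follows one of three routes of length four: through $o$, through $o'$, or direct. So the graph is bipartite and has girth 8. Its 8-cycles consist of two of the three routes between a pair of terminals.

The edges of a closed walk that is not backtracking contain a cycle. Such a walk therefore has length at least 8, with equality only if it goes once around an 8-cycle, in one of two directions. Fix a signing, and let the integer $L_x$ be the sum, over the 8-cycles through $x$, of the product of the signed weights. The walk-sum formulas of Section 2 give

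$$\big|P_{xx}-v_x-2\xi^8L_x\big|\le\sum_{l\ge9}(\xi W)^l\le2(\xi W)^9=\xi^8 .$$

If $L_x\ge1$, then $P_{xx}\ge v_x+\xi^8>(1+\epsilon)v_x$. So any signing that meets the required bounds has $L_x\le0$ for all $x$.

Let $\alpha_i$, $\beta_i$ and $\zeta_{ij}$ be the products of the signs along the path from $o$ to $i$, the path from $o'$ to $i$, and the direct path from $i$ to $j$. The three routes from $i$ to $j$ have signed weights $\alpha_i\alpha_j$, $K^2\beta_i\beta_j$ and $(K^2-c_{ij})\zeta_{ij}$. At $z_{ij}$ we have

$$L_{z_{ij}}=(K^2-c_{ij})\,\zeta_{ij}\,(\alpha_i\alpha_j+K^2\beta_i\beta_j)\le0,$$

which forces $\zeta_{ij}=-\beta_i\beta_j$. Put $\sigma_i=\alpha_i\beta_i$. At $a_i$ we then have

$$0\ge L_{a_i}=\sum_{j\ne i}\alpha_i\alpha_j\big(K^2\beta_i\beta_j+(K^2-c_{ij})\zeta_{ij}\big)=\sigma_i\sum_{j\ne i}c_{ij}\sigma_j .$$

Thus $\sigma$ solves (15). All numbers in the construction have polynomial bit length. $\diamond$

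In particular, the dependence on $1/\epsilon$ in Proposition 4 cannot be improved to a polynomial in $\log(1/\epsilon)$ unless every problem in PLS can be solved in polynomial time.

## 6 Conclusion

The overconfidence of LBP in attractive models has a counterpart on every graph. In the walk-summable range, the attractive signing has the greatest entropy and places every true variance at or above its LBP estimate. Throughout the range where LBP is well-posed, the valid signing of least entropy places every true variance at or below it, and no better bounds hold on all covers. Our results concern variances only. We do not know for which non-walk-summable magnitudes a conservative signing can also make the LBP means converge, or whether the dependence on the margin $\delta$ in Proposition 4 can be removed.

[^1]: Bounding the LBP iterates by a supersolution, as in part (i), is the method of Su and Wu [10]; here the true variances supply the supersolution. Part (ii) is a one-sided form of the uniqueness of the positive fixed point in walk-summable models [9].
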